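# The Cost of Encryption in Hybrid Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

HyFDCA, the hybrid federated learning algorithm of Overman, Blum, and Klabjan, encrypts some messages and sends the rest in plaintext. Encryption is its largest cost. We determine how much encryption any algorithm for the same problem needs when plaintext is free but must be differentially private. Suppose that the losses are $L$-Lipschitz, the regularization is $\lambda$, the target error is $L^2/(\lambda\kappa)$, and each of $N$ samples is split among $Q\ge C\log N$ clients. For large data sets, and up to logarithmic factors, the number of encrypted bits needed is $\kappa\min\{Q,\kappa^2\}$ for a vertical partition and $\kappa^2+\kappa\min\{Q,\kappa^2\}$ for the hardest hybrid partition. A horizontal partition needs none. The lower bounds hold for the hinge loss, with no limit on rounds or local computation.

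## 1 Introduction

In federated learning (FL), clients train a shared model while keeping their data from a coordinating server. The data matrix is divided by rows in horizontal FL, by columns in vertical FL, and in both directions in hybrid FL. Once a row is divided, no client can evaluate its loss alone. Hospitals holding different measurements of one patient, for instance, must combine partial predictions without showing them to the server.

Overman, Blum, and Klabjan (2024) handle this in HyFDCA by encrypting inner products and dual variables, while primal weights travel in plaintext. For error $L^2/(\lambda\kappa)$, their guarantee calls for at least order $\kappa$ iterations. As stated, each iteration sends order $NQ$ ciphertexts, where $Q$ clients share each of the $N$ samples. Their timing estimates identify encryption as the dominant expense, and they suggest lowering it by changing which variables are encrypted.

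We ask how far such savings can go. The question needs a formal restriction on plaintext, since otherwise clients could publish their data. We require the plaintext to be differentially private (DP) and charge nothing for it. This gives an algorithm considerable power: with many samples, it can learn means and covariances almost exactly for free.

This paper makes three contributions.

1. We prove that every partition with $Q\ge C\log N$ needs $\tilde\Omega(\kappa\min\{Q,\kappa^2\})$ encrypted bits, even for a support vector machine.
2. We prove that hybrid partitions can need $\tilde\Omega(\kappa^2)$ encrypted bits even when $Q$ is logarithmic. For such $Q$, vertical FL needs only $\tilde O(\kappa)$.
3. We match both bounds up to logarithmic factors. Beyond these factors, the cost depends on neither the number of samples nor the number of features.

Section 2 reviews earlier work. Section 3 defines the model and gives an algorithm, and Section 4 states the bounds for each setting. The proofs follow the references.

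## 2 Related Work

Vertical FL has been protected with additively homomorphic encryption (Hardy et al. 2017) and with DP in place of encryption (Wang et al. 2020). Chen, Luo, and Zhang (2016) bound the number of rounds for a restricted class of algorithms on partitioned features. Our bounds count bits and do not restrict the form of the updates.

Lower bounds are known when the entire transcript is DP. McGregor et al. (2010) treat two-party inner products, Amorino and Gloter (2023) treat separately privatized coordinates, and Auddy, Cai, and Chakraborty (2026) treat vertical linear regression. These bounds do not allow encrypted messages. We use the observation of McGregor et al. that input bits remain unpredictable given a DP transcript.

The closest models combine DP with a secure resource. Beimel, Nissim, and Omri (2008) bound the number of messages needed for a DP sum over secure channels. Beimel et al. (2019) combine local DP with a small trusted curator. Chou, Kliewer, and Yener (2026) bound the randomness needed for summation with limited leakage. We know of no earlier bound on encrypted communication for convex training on divided samples when DP plaintext is free.

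Several tools below are borrowed. Hiding a signal in the fine structure of one projection is familiar from statistical query bounds (Diakonikolas, Kane, and Stewart 2017). The conditioning and mixture arguments in Theorem 2 adapt ideas from two-party correlation estimation (Hadar et al. 2019). Its coordinatewise accounting follows distributed mean estimation (Braverman et al. 2016; Acharya et al. 2023). The main new steps are Lemma 2, which bounds what a protocol learns by its encrypted bits alone, and inequality (7), which requires two disclosures about the *same* sample before that sample is useful. Our algorithms build on Pegasos (Shalev-Shwartz, Singer, and Srebro 2007) and coordinate sampling (Clarkson, Hazan, and Woodruff 2012).

## 3 The Model and the Algorithm

We study the objective of HyFDCA,

$$P(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N l_i(w^Tx_i),\qquad w\in\mathbb R^M,$$

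with minimizer $w^*$. The samples satisfy $\|x_i\|\le1$. The losses are public, convex, nonnegative, and $L$-Lipschitz. The samples form $K$ groups and the features form $Q$ nonempty groups, with one client for each pair of groups. Horizontal FL is $Q=1$ and vertical FL is $K=1$.

### 3.1 Partly Encrypted Protocols

A protocol produces a finite sequence of discrete messages. The history determines who speaks next and whether the message is plaintext or an encrypted bit. A message may depend on the sender's data, its private coins, and the whole history. We write $\tau$ for the full transcript and $\Pi$ for the list of plaintext messages, which is what the server can read. At the end, one designated client in each feature group outputs that group's block of the model $\hat w$. This output is not part of $\Pi$.

The protocol **uses $B$ encrypted bits** if it never sends more than $B$. It is **$(\varepsilon,\delta)$-private** if

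$$\Pr{}_X[\Pi\in E]\le e^\varepsilon\Pr{}_{X'}[\Pi\in E]+\delta$$

for all events $E$ and all data sets $X,X'$ that differ in one client's part of one sample. It has **accuracy $\kappa\ge1$** if, on every instance,

$$\frac\lambda2\,\mathbb E\|\hat w-w^*\|^2\le\frac{L^2}{\lambda\kappa}.\tag{1}$$

By strong convexity, expected primal error $L^2/(\lambda\kappa)$ implies (1). So does the same expected dual error, the quantity bounded for HyFDCA, with $\hat w=\frac1{\lambda N}\sum_i\alpha_ix_i$.

The model is generous to the protocol. All clients can read every ciphertext, a broadcast is counted once, and homomorphic operations are free. Encrypted bits may serve as keys, since only the marginal law of $\Pi$ is constrained. Messages whose secrecy rests on a computational assumption, including pseudorandom masking, count as encrypted.

HyFDCA does not claim DP for its plaintext. Our lower bounds apply to any variant or replacement that does.

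### 3.2 The SampledDescent Algorithm

Rescaling lets us take $L=\lambda=1$. For $\varepsilon\le1$, put $\varepsilon'=\varepsilon/(8M)$. A *report* of $x\in[-1,1]$ is a random sign with mean $\varepsilon'x$. Algorithm 1 uses plaintext reports to find a low-dimensional set containing a good model. It then runs stochastic subgradient descent in that set, encrypting only a few numbers per step. All indices are drawn publicly and independently.

**Algorithm 1: SampledDescent with $T$ steps**

1. Clients round their entries toward zero to multiples of $1/(TM)$.
2. *(Plaintext.)* Clients publish two independent reports of every entry, forming vectors $y_i,y_i'$. Let $\hat S$ be $I/(2M)$ plus the symmetric part of $\frac1{N\varepsilon'^2}\sum_i y_iy_i'^T$.
3. Let $R$ project onto the eigenvectors of $\hat S$ with eigenvalue at least $1/T$, and let $r$ be its rank. Output $0$ unless $\hat S\succeq0$, $\operatorname{tr}\hat S\le2$, and $r>0$.
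4. Set $\mathcal W=\{R\hat S^{1/2}v:\|v\|\le1\}$ and $w_1=0$. For $t=1,\dots,T$, draw a uniform sample $i$ and do the following.
   - *(Encrypted.)* If $Q\le T^2$, its holders send their partial inner products with $w_t$ to precision $1/(QT)$, and $\hat z$ is their sum. Otherwise draw $T^2$ features with probabilities $p_m=\hat S_{mm}/\operatorname{tr}\hat S$. Their holders send $x_{i,m}$, and $\hat z$ is the average of $x_{i,m}w_{t,m}/p_m$.
   - *(Encrypted.)* Draw $r$ features with probabilities $p'_m=\|Re_m\|^2/r$. Their holders send $x_{i,m}$, and $\hat x$ is the average of $x_{i,m}Re_m/p'_m$.
   - With $g\in\partial l_i(\hat z)$, let $w_{t+1}$ be the projection of $w_t-\frac2{t+1}(w_t+g\hat x)$ onto $\mathcal W$.
5. Output $\frac2{T(T+1)}\sum_t t\,w_t$.

## 4 Complexity Analysis

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and logarithms are natural. Tildes hide powers of $\log N$.

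### 4.1 Hybrid Federated Setting

The lower bounds use two assumptions.

**Assumption 1.** The protocol has accuracy $\kappa$, uses $B$ encrypted bits, and is $(\varepsilon,\delta)$-private with $\varepsilon\le1$ and $\delta\le1/N$.

**Assumption 2.** For a sufficiently large $C$, we have $N\ge C$, $Q\ge C\log N$, and $\log^2N\le\kappa\le N$. Some feature group has at least $\kappa$ features.

**Theorem 1.** *Under Assumptions 1 and 2, for every $K$,*

$$B\ge\frac{c\,\kappa}{\log N}\min\Big\{Q,\frac{\kappa^2}{\log^2N}\Big\}.$$

For $Q\le\kappa^2$, this is the cost of about $\kappa$ secure inner products. A second cost appears when the samples are also finely divided.

**Theorem 2.** *Under Assumptions 1 and 2, if $K=N$, then*

$$B\ge\frac{c\,\kappa^2}{\log^2N}.$$

This cost comes from combining different samples into one model, the step that HyFDCA performs in plaintext. Both theorems use a single scaled hinge loss. They are tight once the data set is large.

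**Assumption 3.** We have $0<\varepsilon\le1$ and $N\ge C(M\kappa/\varepsilon)^8$ for a sufficiently large $C$.

**Theorem 3.** *Under Assumption 3, for every $K$ and $Q$, Algorithm 1 with a suitable $T=O(\kappa)$ is $(\varepsilon,0)$-private, has expected primal error at most $L^2/(\lambda\kappa)$, and uses*

$$O\big((\kappa^2+\kappa\min\{Q,\kappa^2\})\log N\big)$$

*encrypted bits.*

### 4.2 Horizontal Federated Setting

For comparison we record a version of locally private gradient descent, which is known (Duchi, Jordan, and Wainwright 2013).

**Theorem 4.** *Under Assumption 3, if $Q=1$, then an $(\varepsilon,0)$-private protocol attains expected primal error $L^2/(\lambda\kappa)$ with no encrypted bits.*

This includes $K=N$. Dividing the samples is therefore not enough to cause the cost in Theorem 2.

### 4.3 Vertical Federated Setting

Dividing the features is not enough either.

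**Theorem 5.** *If $K=1$, then a $(0,0)$-private protocol attains expected primal error $L^2/(\lambda\kappa)$ with $O(Q\kappa\log(2Q\kappa))$ encrypted bits.*

Under Assumption 3 and $\delta\le1/N$, with Assumption 2 for the last two rows, the optimal costs are as follows.

| Partition | Encrypted bits |
|---|---|
| Horizontal | $0$ |
| Vertical | $\tilde\Theta(\kappa\min\{Q,\kappa^2\})$ |
| Hybrid, worst $K$ | $\tilde\Theta(\kappa^2+\kappa\min\{Q,\kappa^2\})$ |

For vertical data with $Q\le\kappa^2$, the $NQ\kappa$ count of HyFDCA can thus be reduced by a factor of about $N$, and no further.

The constants and the exponent in Assumption 3 are large and have not been optimized. We do not determine the cost for $1<Q<C\log N$, or its dependence on intermediate $K$ when $Q<\kappa$. The upper bounds protect the data from the server only. The lower bounds remain valid if protection from other clients is also required.

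## A Complexity Proofs

We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Four standard facts are used repeatedly.

- **(F1)** $\Pr[\tau\mid X]$ is a product with one factor per client, depending only on $\tau$ and that client's data. This follows by grouping the message probabilities by sender.
- **(F2)** $I(Y;\tau\mid\Pi,Y')\le B$ for any $Y,Y'$, because each $\Pi$ is compatible with at most $2^B$ transcripts.
- **(F3)** Suppose $P_1(E)\le eP_2(E)+\delta$ for all events $E$. Then $E=\{P_1>2eP_2\}$ has probability at most $2\delta$ under both laws, because $P_2(E)\le P_1(E)\le P_1(E)/2+\delta$.
- **(F4)** $\mathbb E_\nu f\le D(\nu\|\pi)+\log\mathbb E_\pi e^f$ for any laws $\nu,\pi$ and bounded $f$.

For the lower bounds, let $c_0$ be a small constant fixed in Lemma 3. Let $d=\lfloor c_0\kappa/\log N\rfloor$, let $q$ be the largest even integer at most $\min\{Q-1,d^2\}$, and put

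$$\Delta=\tfrac1{40}\sqrt{q/\log N}.$$

Assumption 2 lets us take $d$, $q$, and $\Delta$ larger than any fixed constant. We select one feature from each of $q$ feature groups and split these features into equal halves $J_1,J_2$. We select $d$ more features from a further group, the large one of Assumption 2. All other features are zero. An *informative* sample has the form

$$x=\Big(\frac{\mathbf 1+z}{4\sqrt q},\,-\frac\xi2\Big),\qquad z\in\{\pm1\}^q,\quad\xi\in\mathbb R^d,\quad\|\xi\|=1.\tag{2}$$

Its norm is at most one. We write $u=\sum_jz_j$ and $u_J=\sum_{j\in J}z_j$.

The first lemma shows that a fast oscillation in $u$ is correlated with the sign of $u$, which a hinge loss can detect.

**Lemma 1.** *For uniform $z$, $\ \mathbb E[\sin(u/\Delta)\mathbf 1\{u>0\}]\ge\Delta/(8\sqrt q)$.*

*Proof.* Let $p_k=\Pr[u=2k]$. Summation by parts gives

$$2\sin\tfrac1\Delta\sum_{k\ge0}p_k\sin\tfrac{2k}\Delta=p_0\cos\tfrac1\Delta-\sum_{k\ge0}(p_k-p_{k+1})\cos\tfrac{2k+1}\Delta .$$

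We have

$$p_k-p_{k+1}=\frac{(2k+1)p_k}{q/2+k+1}=\frac{2k+1}{q+1}\binom{q+1}{q/2+k+1}2^{-q}.$$

This sequence is log-concave, hence unimodal. It is at most $2/q$ because $(2k+1)p_k\le1$, so its total variation is at most $4/q$. The partial sums of $\cos\frac{2k+1}\Delta$ have magnitude at most $1/(2\sin\frac1\Delta)\le\Delta$. A second summation by parts bounds the last sum by $4\Delta/q\le0.1/\sqrt q$. Since $p_0\ge1/\sqrt{2q}$ and $\cos\frac1\Delta\ge\frac12$, the right side is at least $1/(4\sqrt q)$. Divide by $2\sin\frac1\Delta\le2/\Delta$. ∎

The next lemma shows that a team of feature groups can hide bits in this oscillation. Each unit of information about them costs order $q$ encrypted bits.

Let $J$ be $J_1$, $J_2$, or their union. Let $s(z_J)$ be $\sin(u_J/\Delta)$ or $\cos(u_J/\Delta)$, minus its mean under the uniform law. That mean has magnitude at most $\cos^{|J|}(1/\Delta)\le N^{-2}$. We say that $J$ *hides* a sign $\omega$ if $z_J$ has density $1+\omega s/4$ relative to the uniform law.

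**Lemma 2.** *Fix the set of informative samples and all data other than their entries in $J$. Let $\omega=(\omega_i)$ be a sign vector with any law. Given $\omega$, let $J$ hide $\omega_i$ in each informative sample $i$, independently. Every $(1,1/N)$-private protocol with $B$ encrypted bits satisfies*

$$I(\omega;\tau)\le C(1+B/q).$$

*Proof.* Let $Z$ be the matrix of random signs. Let $P_\omega$ be the joint law of $(Z,\tau)$ given $\omega$, and $P_0$ the law when $Z$ is uniform. Put $\Lambda=P_\omega(\tau)/P_0(\tau)$. Since $I(\omega;\tau)\le\mathbb E\log\Lambda$, it suffices to bound this expectation for each fixed $\omega$.

Write $\psi_i=1+\omega_is(z_i)/4\in[\frac12,\frac32]$. By (F1), the columns of $Z$ are independent under $\pi=P_0(\cdot\mid\tau)$. The true posterior is $\nu=\pi\prod_i\psi_i/\Lambda$. Let $\nu_i,\pi_i$ be the corresponding laws of row $i$ given the earlier rows. The chain rule gives

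$$\log\Lambda=\sum_i\mathbb E_\nu\big[\mathbb E_{\nu_i}\log\psi_i-D(\nu_i\|\pi_i)\big].$$

Let $\bar\nu_i$ be the product of the marginals of $\nu_i$, and let $\mu_{ij}$ be their means. As $\pi_i$ is a product law, $D(\nu_i\|\pi_i)\ge D(\nu_i\|\bar\nu_i)$. By (F4), the bracket is at most

$$\log\mathbb E_{\bar\nu_i}\psi_i\le|\mathbb E_{\bar\nu_i}s|\le N^{-2}+\prod_{j\in J}\Big(1-(1-\mu_{ij}^2)\sin^2\tfrac1\Delta\Big)^{1/2}.$$

The product is the modulus of the characteristic function of $u_J$ at $1/\Delta$ under $\bar\nu_i$. Call entry $(i,j)$ *exposed* if $|\mu_{ij}|>0.95$. If at most half of row $i$ is exposed, the product is at most $e^{-q/(200\Delta^2)}\le N^{-2}$. It is always at most one, so

$$\mathbb E\log\Lambda\le\frac2N+\frac2{|J|}\,\mathbb E\,\#\{\text{exposed entries}\}.\tag{3}$$

To count exposed entries, order the entries row by row. Let $\mu'_{ij}$ be the mean of $z_{ij}$ given $\tau$ and all earlier entries. Define $\mu''_{ij}$ in the same way with $\Pi$ in place of $\tau$. Pinsker's inequality, the chain rule, and (F2) give

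$$\sum_{i,j}\mathbb E(\mu'_{ij}-\mu''_{ij})^2\le2I(Z;\tau\mid\Pi)\le2B.$$

Given *all* other entries, the prior odds of $z_{ij}$ lie in $[\frac13,3]$. By (F3), observing $\Pi$ changes them by a factor at most $2e$, except with probability $4\delta$. Outside that event, the posterior mean has magnitude at most $\frac{6e-1}{6e+1}<0.9$.

The function $\phi(\mu)=(|\mu|-0.9)_+^2$ is convex, so Jensen's inequality gives $\mathbb E\phi(\mu''_{ij})\le4\delta$. Using it again,

$$\mathbb E\phi(\mu_{ij})\le\mathbb E\phi(\mu'_{ij})\le2\mathbb E(\mu'_{ij}-\mu''_{ij})^2+8\delta.$$

An exposed entry has $\phi(\mu_{ij})\ge1/400$. The expected number of exposed entries is therefore at most $C(B+N|J|\delta)$. Substitute this into (3), using $|J|\ge q/2$ and $\delta\le1/N$. ∎

We now build a training problem from a uniform secret $\theta\in\{\pm1\}^d$. Let $\mathbb E_0$ refer to a base law under which $z$ is uniform and $\xi$ is independent of $z$. The law of $\xi$ has finite support and is invariant under signed permutations. Thus $v=\theta^T\xi$ has $\mathbb E_0v=0$ and $\mathbb E_0v^2=1$.

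Given $\theta$, samples are independent. A sample equals each of the two *anchors* $(\mathbf 1_{J_1}/(2\sqrt q),0)$ and $(\mathbf 1_{J_2}/(2\sqrt q),0)$ with probability $5/12$. With probability $1/6$ it has the form (2), where $(z,\xi)$ has density $1+g(v)r(z)$ relative to the base law. Here $|g|,|r|\le1$, and $r$ is odd and invariant under permutations within each half. Every loss is $l(a)=L\max\{0,\frac L{32\lambda}-a\}$.

**Lemma 3.** *Suppose that*

$$\gamma:=\mathbb E_0[vg(v)]\;\mathbb E_0[r(z)\mathbf 1\{u>0\}]\ge\frac\Delta{10^4\sqrt q}.$$

*A protocol with accuracy $\kappa$ can be extended by $d$ encrypted bits so that its transcript satisfies $\sum_{\ell=1}^dI(\theta_\ell;\tau)\ge d/3$.*

*Proof.* Measure $w$ in units of $L/(32\lambda)$. The objective becomes a multiple of $\|w\|^2/64+\frac1N\sum_i(1-w^Tx_i)_+$, and (1) becomes $\mathbb E\|\hat w-w^*\|^2\le2048/\kappa$. Let $F$ be the expectation of this objective given $\theta$, with unique minimizer $w^\circ$.

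By symmetry, $w^\circ$ equals some $4\sigma_k/\sqrt q$ throughout $J_k$, and it equals some $\beta\theta$ on the last $d$ features. As a function of $\sigma_k$, $F$ is $\sigma_k^2/8+\frac5{12}(1-\sigma_k)_+$ plus a $\frac16$-Lipschitz term. It is nonincreasing below $1$ and increasing above $1$, so $\sigma_1=\sigma_2=1$. Hence $\beta$ minimizes

$$\frac{d\beta^2}{64}+\frac16\,\mathbb E\Big(\frac{\beta v}2-\frac uq\Big)_+.\tag{4}$$

As $r$ is odd, $\mathbb E[v\mathbf 1\{u<0\}]=-\gamma$. The density is at most $2$, and $\Pr_0[|u|\le a]\le(1+a)/\sqrt q$. For $\beta\ge0$ it follows that

$$\mathbb E\big[|v|\mathbf 1\{|u|\le q\beta|v|/2\}\big]\le2/\sqrt q+\sqrt q\,\beta\le\gamma/2+d\beta,$$

where we used that $\Delta$ is large and $q\le d^2$. The right derivative of (4) is thus at most $d\beta/32+(d\beta-\gamma/2)/12$. This is negative at $\beta=\gamma/(4d)$, so the minimizer has $\beta\ge\gamma/(4d)\ge c/(d\sqrt{\log N})$.

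Since $0\in\partial F(w^\circ)$, there is a function $\chi(x)\in[0,1]$ with $w^\circ/32=\mathbb E[\chi(x)x]$. The vector $w^\circ/32-\frac1N\sum_i\chi(x_i)x_i$ is a subgradient of the empirical objective at $w^\circ$, and its mean squared norm is at most $1/N$. Strong convexity gives $\mathbb E\|w^*-w^\circ\|^2\le1024/N$. As $\kappa\le N$, we get $\mathbb E\|\hat w-w^\circ\|^2\le C/\kappa$.

Let the designated client send the signs of the last $d$ weights in encrypted form. Each sign that differs from $\theta_\ell$ contributes at least $\beta^2$ to $\|\hat w-w^\circ\|^2$. The expected number of wrong signs is at most $Cd^2\log N/\kappa$, which is at most $d/10$ for small $c_0$. Fano's inequality and concavity of the binary entropy $H$ give $\sum_\ell I(\theta_\ell;\tau)\ge d(\log2-H(0.1))\ge d/3$. ∎

In the next two proofs, $\tau$ is the extended transcript and $B'=B+d$. We condition on the set of informative samples. This set is independent of $\theta$, so the conclusion of Lemma 3 still holds on average.

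### A.1 Proof of Theorem 1

Let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Take $g(v)=v$ and $r(z)=\sin(u/\Delta)/4$. Lemma 1 verifies the hypothesis of Lemma 3.

The vectors $\xi_i$ are independent of $\theta$. Given them, the team $J_1\cup J_2$ hides $\omega_i=\theta^T\xi_i$, and $\tau$ depends on $\theta$ only through $\omega$. Lemmas 2 and 3 give

$$d/3\le I(\theta;\tau\mid(\xi_i))\le I(\omega;\tau\mid(\xi_i))\le C\big(1+(B+d)/q\big).$$

Since $d$ and $q$ are large, $B\ge cqd$. This is the claimed bound. ∎

### A.2 Proof of Theorem 2

For each informative sample, draw $(a,b,y)\in\{\pm1\}^2\times\{\pm1\}^d$ with density

$$1+\tfrac14ab\sin v,\qquad v=\theta^Ty/\sqrt d,$$

relative to the uniform law. We call this triple a *row* and put $\xi=y/\sqrt d$. Independently, let $J_1$ hide $a$ using the sine, and let $J_2$ hide $b$ using the cosine. Call the two centered functions $s_1,s_2$.

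Averaging over $a,b$ shows that $(z,\xi)$ has the form required by Lemma 3, with $g=\sin$ and $r=s_1s_2/64$. For large $d$,

$$\mathbb E_0[v\sin v]=\sqrt d\,\sin(d^{-1/2})\cos^{d-1}(d^{-1/2})\ge\tfrac12.$$

Also $2\sin\frac{u_{J_1}}\Delta\cos\frac{u_{J_2}}\Delta=\sin\frac u\Delta+\sin\frac{u_{J_1}-u_{J_2}}\Delta$. Exchanging the halves shows that the last term has mean zero on $\{u>0\}$. Lemma 1 then gives $\gamma\ge\frac1{128}\big(\frac\Delta{16\sqrt q}-N^{-2}\big)$, so Lemma 3 applies.

Because $K=N$, each $y_i$ belongs to a different client. Averaging (F1) over the entries of the two teams gives

$$\Pr[\tau\mid a,b,y]=f(a)f'(b)\prod_if_i(y_i),\tag{5}$$

where $a,b,y$ now collect all rows. The factors depend on $\tau$ but not on $\theta$. We fix $\theta$, and all bounds below are uniform in it.

**Step 1: isolating one coordinate.** Fix $\ell$ and let $v_{-\ell}=v-\theta_\ell y_\ell/\sqrt d$. Then $\frac14\sin v=g_\ell(y)+h_\ell(y)$, where

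$$g_\ell=\tfrac14\cos(d^{-1/2})\sin v_{-\ell},\qquad h_\ell=\tfrac14\sin(d^{-1/2})\,\theta_\ell y_\ell\cos v_{-\ell}.$$

The density of a row is the mixture

$$\tfrac14\cdot1+\tfrac14(1+4ab\,h_\ell)+\tfrac12(1+2ab\,g_\ell).$$

Mark each row $0$, $1$, or $2$ according to its component. The joint law of a row and the event that its mark is $0$ does not depend on $\ell$.

Let $S$ list the rows marked $2$ and their values, and call the other rows *free*. Given $S$, the free rows are independent with density $1+2ab\,h_\ell$. Let $P_0(\cdot\mid S)$ be the law obtained by making them uniform. Neither this law nor the law of $S$ depends on $\theta_\ell$. With $\Lambda=\Pr[\tau\mid S]/P_0(\tau\mid S)$ and $\mathcal D_\ell=\mathbb E\log\Lambda$, we therefore have

$$I(\theta_\ell;\tau)\le\mathbb E_\theta\mathcal D_\ell.\tag{6}$$

**Step 2: a sample is useful only after two disclosures.** In this step, sums and products over $i$ run over the free rows. Let $\pi_i$ be the law on $\{\pm1\}^d$ proportional to $f_i$, and let

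$$m_{i\ell}(\tau)=2\,\mathbb E_{\pi_i}h_\ell\in[-\tfrac12,\tfrac12].$$

By (5), $a$ and $b$ are independent under $P_0(\cdot\mid S,\tau)$. Their true posterior $\nu$ has density $\prod_i(1+m_{i\ell}a_ib_i)/\Lambda$ relative to that product law. The relative entropy from $\nu$ to any product law is at least

$$I_\nu(a;b)=\sum_iI_\nu(a_i;b\mid a_{<i})\ge\sum_iI_\nu(a_i;b_i\mid a_{<i},b_{>i}).$$

Consequently,

$$\log\Lambda\le\sum_i\big[\mathbb E_\nu\log(1+m_{i\ell}a_ib_i)-I_\nu(a_i;b_i\mid a_{<i},b_{>i})\big].$$

Fix a free row $i$ and put $U_i=(S,a_{<i},b_{>i})$. Given $U_i$, the collections $(a_{>i},y_{>i})$, $(b_{<i},y_{<i})$, and row $i$ are independent. Averaging (5) over the first two gives

$$\Pr[\tau\mid U_i,a_i,b_i,y_i]=\zeta\,(1+\mu_ia_i)(1+\mu'_ib_i)f_i(y_i),$$

where $\zeta\ge0$ and $\mu_i,\mu_i'\in[-1,1]$ depend on $(\tau,U_i)$.

Write $m=m_{i\ell}$ and $\eta=m\mu_i\mu'_i$. Let $\bar P(\cdot\mid U_i)$ be the law of $\tau$ when row $i$ alone is made uniform. Then $\Pr[\tau\mid U_i]=(1+\eta)\bar P(\tau\mid U_i)$. Since $\bar P$ has total mass one, $\mathbb E[\eta/(1+\eta)\mid U_i]=0$. Hence

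$$\mathbb E\log(1+\eta)\le\mathbb E\Big[\eta-\frac\eta{1+\eta}\Big]\le2\mathbb E\eta^2\le\mathbb E\big[m^2(\mu_i^2+\mu_i'^2)\big].$$

Given $(\tau,U_i)$, the pair $(a_i,b_i)$ has density $(1+ma_ib_i)/(1+\eta)$ relative to independent signs with means $\mu_i,\mu_i'$. So the conditional mean of $\log(1+ma_ib_i)$, minus the conditional mutual information, equals $\log(1+\eta)$ plus the relative entropies of the two marginals from those signs.

The marginal of $a_i$ has density $(1+m\mu'_ia_i)/(1+\eta)$. Its relative entropy is at most its chi-squared divergence, which is at most $4m^2\mu_i'^2$. The other marginal similarly contributes at most $4m^2\mu_i^2$. Thus

$$\mathcal D_\ell\le5\,\mathbb E\sum_{i\text{ free}}m_{i\ell}^2\,(\mu_i^2+\mu_i'^2).\tag{7}$$

**Step 3: disclosure of the hidden signs.** The biases $\mu_i$ depend on $\ell$ through $S$. We dominate them by a quantity that does not.

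Let $V_i$ reveal the following about each row $k\ne i$: the values $b_k,y_k$, whether its mark is $0$, and also $a_k$ if $k<i$ or its mark is nonzero. Put $p_\pm=\Pr[\tau\mid V_i,a_i=\pm1,b_i,y_i]$ and

$$\rho_i(\tau)=\mathbb E\,\frac{(p_+-p_-)^2}{2(p_++p_-)},$$

where the expectation is over $V_i$ and independent uniform $(b_i,y_i)$, and $0/0=0$. This does not depend on $\ell$.

When $i$ is free, $U_i$ can be generated from $V_i$ using fresh randomness to separate marks $1$ and $2$. The displayed ratio is jointly convex in $p_\pm$, so replacing $V_i$ by $U_i$ can only decrease its expectation. After that replacement, the expectation equals $\mathbb E_{U_i}[\mu_i^2\bar P(\tau\mid U_i)]$. Row $i$ is free with probability $\frac12$, and $1+\eta\le\frac32$. Therefore

$$\Pr[\tau]\;\mathbb E\big[\mathbf 1\{i\text{ free}\}\mu_i^2\mid\tau\big]\le\rho_i(\tau).$$

Define $\rho_i'$ by exchanging $a$ with $b$ and reversing the row order. With $m_i=(m_{i\ell})_{\ell\le d}$, summing (7) gives

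$$\sum_\ell\mathcal D_\ell\le5\sum_i\sum_\tau\big(\rho_i(\tau)+\rho_i'(\tau)\big)\|m_i(\tau)\|^2.\tag{8}$$

We claim that

$$\rho_i(\tau)\le\tfrac43\Pr[\tau],\qquad\sum_i\sum_\tau\rho_i(\tau)\le C(1+B'/q).\tag{9}$$

The first bound holds because the ratio is at most $(p_++p_-)/2$ and the density of row $i$ is at least $\frac34$. For the second, a row marked $0$ is uniform, so Pinsker's inequality gives

$$\sum_\tau\rho_i(\tau)\le2I(a_i;\tau\mid V_i,b_i,y_i,\ i\text{ is marked }0).$$

Let $V$ reveal $b$, $y$, the set of rows marked $0$, and $a$ outside that set. By the chain rule, the right sides sum to $8I(a;\tau\mid V)$. Given $V$, the entries of $J_2$ are independent of $a$, so conditioning on them cannot decrease this information. All data outside $J_1$ are then fixed, and Lemma 2 proves (9). The same bounds hold for $\rho_i'$.

**Step 4: disclosure of the vectors.** Since $|\cos v_{-\ell}-\cos v|\le d^{-1/2}$, there is a unit vector $o=o(i,\tau)$ with

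$$\sqrt d\,\|m_i\|\le1+\|\mathbb E_{\pi_i}[y\cos v]\|\le1+\mathbb E_{\pi_i}|o^Ty|.$$

Let $\nu_i$ be the law of $y_i$ given $(\tau,a,b,y_{<i})$. By (5), it is proportional to $\pi_i\cdot(1+\frac14a_ib_i\sin v)$, so $\pi_i\le\frac53\nu_i$. Let $G_i$ be the law of $y_i$ given $(\Pi,a,b,y_{<i})$. The chain rule and (F2) give $\sum_i\mathbb ED(\nu_i\|G_i)\le B'$.

Let $A_i$ be the set where $G_i$ exceeds $2e$ times the law of $y_i$ given $(a_i,b_i)$. Given $(a,b)$, the vector $y_i$ is independent of all other data. Averaging the privacy inequality and applying (F3) therefore gives

$$\mathbb E\nu_i(A_i)=\Pr[y_i\in A_i]\le2\delta.$$

Outside $A_i$ we have $G_i\le7\cdot2^{-d}$. For uniform $y$, $\mathbb Ee^{(o^Ty)^2/4}\le\sqrt2$. Apply (F4) to $\frac14(o^Ty)^2\mathbf 1\{y\notin A_i\}$, and use $(o^Ty)^2\le d$ on $A_i$. This yields

$$\mathbb E_{\nu_i}(o^Ty)^2\le10+4D(\nu_i\|G_i)+d\,\nu_i(A_i).$$

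Put $Y_i(\tau)=\mathbb E[D(\nu_i\|G_i)+d\,\nu_i(A_i)\mid\tau]$. Using $\delta\le1/N$, we have shown that

$$\|m_i(\tau)\|^2\le\frac Cd\big(1+Y_i(\tau)\big),\qquad\sum_i\mathbb EY_i\le B'+2d.\tag{10}$$

**Step 5: combining the bounds.** Substitute (10) into (8). Use the second part of (9) for the constant term and the first part for $Y_i$. With (6) and Lemma 3, this gives

$$\frac d3\le\frac Cd\Big(1+\frac{B'}q+B'+2d\Big)\le\frac{C(B+d)}d.$$

Since $d$ is large, $B\ge cd^2$. ∎

### A.3 Proof of Theorem 3

Take $L=\lambda=1$. Then $w^*=\frac1N\sum_i\alpha_ix_i$ with $|\alpha_i|\le1$, so $\|w^*\|\le1$. We first adapt the analysis of Lacoste-Julien, Schmidt, and Bach (2012) to inexact inner products.

Consider the update and output of Algorithm 1 for any closed convex $\mathcal W$ containing $0$ and a comparison point $w^\circ$. Suppose that, given $i$ and the past, $\hat x$ is independent of $\hat z$ and $\mathbb E\hat x^Tw=x_i^Tw$ for $w\in\mathcal W$. Suppose also that $\mathbb E|\hat z-x_i^Tw_t|\le\zeta$ and $\mathbb E\|w_t+g\hat x\|^2\le G^2$. For $g\in\partial l_i(\hat z)$, convexity and the Lipschitz property give

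$$l_i(z')\ge l_i(z)+g(z'-z)-2|\hat z-z|.$$

Let $r_t=\mathbb E\|w_t-w^\circ\|^2$. Expanding the update and using that projection is nonexpansive, we obtain

$$\mathbb EP(w_t)-P(w^\circ)\le\frac{t-1}4r_t-\frac{t+1}4r_{t+1}+\frac{G^2}{t+1}+2\zeta.$$

Multiply by $t$, sum, and use convexity to get

$$\mathbb EP(\hat w)-P(w^\circ)\le\frac{2G^2}{T+1}+2\zeta.\tag{11}$$

*Privacy.* Each sample affects $2M$ reports, each with likelihood ratio at most $\frac{1+\varepsilon'}{1-\varepsilon'}\le e^{4\varepsilon'}$. The public indices and the order of speakers depend on the data only through these reports. The protocol is thus $(\varepsilon,0)$-private, even if a whole sample changes.

*Accuracy.* Every possible output has norm at most $\sqrt2$, and hence error $O(1)$. Rounding changes $P(w)$ by at most $\|w\|/T$, so we may work with the rounded data.

Let $S=\frac1N\sum_ix_ix_i^T$. Each entry of $\hat S-I/(2M)$ is unbiased for that of $S$, with variance at most $1/(N\varepsilon'^4)$. By Markov's inequality, the Frobenius error exceeds $1/(2M)$ with probability at most $4M^4/(N\varepsilon'^4)$. This is at most $1/T$ by Assumption 3.

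Outside that event, $S\preceq\hat S\preceq S+I/M$, so $\operatorname{tr}\hat S\le2$. For every vector $o$,

$$o^Tw^*\le(o^TSo)^{1/2}\le\|\hat S^{1/2}o\|.$$

Hence $w^*=\hat S^{1/2}v$ for some $\|v\|\le1$, and $w^\circ=Rw^*$ belongs to $\mathcal W$. Projection does not increase the regularizer, so

$$P(w^\circ)-P(w^*)\le\|S^{1/2}(I-R)w^*\|\le\|\hat S^{1/2}(I-R)\hat S^{1/2}\|\le1/T.$$

If $r=0$, the output is $w^\circ$. Otherwise $\hat x$ has mean $Rx_i$ and $\mathbb E\|\hat x\|^2\le\|Rx_i\|^2+\|x_i\|^2\le2$, so $G=O(1)$.

Every $w\in\mathcal W$ has $w_m^2\le\hat S_{mm}$. Each sampled term of $\hat z$ is therefore unbiased with second moment at most $2$. Both ways of computing $\hat z$ give $\zeta\le2/T$. By (11), the total expected error is $O(1/T)$, which is at most $1/\kappa$ for a suitable $T=O(\kappa)$.

*Cost.* The trace test ensures $r\le2T$. Each step sends at most $2T+\min\{Q,T^2\}$ encrypted numbers of $O(\log N)$ bits. ∎

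### A.4 Proof of Theorem 4

Use the same update with $\mathcal W$ the unit ball and all iterates public. The holder of sample $i$ computes $g\in\partial l_i(x_i^Tw_t)$ and publishes one report of each coordinate of $gx_i$. Dividing by $\varepsilon'$ gives an unbiased estimate of $gx_i$, which replaces $g\hat x$. The derivation of (11) applies with $\zeta=0$ and $G^2=O(M^3/\varepsilon^2)$. Thus $T=O(M^3\kappa/\varepsilon^2)$ steps give expected error $1/(2\kappa)$.

Draw the indices in advance, and output $0$ without sending reports if any index repeats. Each sample then affects at most $M$ reports, which proves privacy. By Assumption 3, a repetition has probability at most $T^2/N\le1/(2\kappa)$, and the error of $0$ is at most one. ∎

### A.5 Proof of Theorem 5

Use the same update with $\mathcal W=\mathbb R^M$ and $\hat x=x_i$. Each client stores its own block of $w_t$. It sends its partial inner product in encrypted form, to precision $1/(QT)$, and then updates its block locally.

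Each $w_{t+1}$ is a convex combination of $w_t$ and $-gx_i$, so $\|w_t\|\le1$. Inequality (11) holds with $G=2$ and $\zeta=1/T$, and $T=O(\kappa)$ steps suffice. Each step uses $O(Q\log(2QT))$ encrypted bits. The plaintext consists only of the sample indices, which are independent of the data. ∎
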